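\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\mem}{\epsilon_{\mathrm{mem}}}
\newcommand{\trn}{\epsilon_{\mathrm{train}}}

\title{Towards Prompts Longer than the Pre-training Sequences:\\ The Exact Rate at Which In-Context Learning Emerges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
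\maketitle

\begin{abstract}
Consider a language model pre-trained on $K$ topics, with $N$ sequences of length $T$ per topic. Gong, Hu, Tang and Liu (2025) state a bound of order $1/\sqrt{KT_p}+1/\sqrt{KNT}$ for its loss on prompts of length $T_p$ from unseen topics. Two issues stand between this bound and a sharp theory. \textbf{(a) Long Dependent Prompts.} The known fast rates need the prompt to be distributed like a unit of training data, which fails when $T_p>T$. \textbf{(b) Observed Topics.} The model in the bound is conditioned on the topic, whereas an in-context learner has to infer it. For (a), we convert any predictor of short independent sequences into a predictor of one long stationary sequence, with the best possible constant and without mixing assumptions. This gives PAC-Bayesian bounds of order $1/(KT_p)+1/(KNT)$, in expectation and with high probability. It also gives the \textbf{\textit{exact minimax rate}}. If the truth is one of $M$ stationary models with memory $h$, where $1\le h<T\le T_p$, the expected per-token loss of our predictor is at most
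\[
\frac{\log M}{T_p\,(1+Kc)},\qquad c=1-\Big(\frac{T_p-T}{T_p-h}\Big)^{N},
\]
and for no choice of $K,N,T,T_p,h$ can the coefficient of $\log M$ be lowered. For (b), we obtain the corresponding exact formula when topics are never observed, and with it a threshold below which pre-training gives no worst-case benefit. Our predictor is a mixture whose weights change along the prompt. A counterexample shows that a model drawn from a posterior cannot in general achieve any decay in $T_p$.
\end{abstract}

\section{Introduction}

\citet{gong} explain in-context learning (ICL) through generalization at two levels, over the sequences of a topic and over the topics themselves. Write $D=\KL(\mu\|\nu)$ for the divergence between a posterior $\mu$ and a prior $\nu$ on model parameters. Leaving out confidence and optimization terms, their main result (Theorem 4.6) bounds the population loss by
\begin{equation}\label{eq:source}
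\mathcal O\Big\{\frac{D}{\sqrt{KT_p}}+\sqrt{\frac{D}{KNT}}\Big\}.
\end{equation}
It assumes bounded losses and gradients, and its constant contains a mixing time.

For $T_p\le T$ and $D\ge1$, the first term dominates and $N$ plays no role. One sequence per topic is then an i.i.d.\ sample of prompts, and classical aggregation already attains the rate $D/(KT_p)$ \citep{yangbarron,catoni}. The two-level form of \eqref{eq:source} matters when $T_p>T$. In that regime the prompt is not a copy of anything in the training set. It is one long dependent sequence, while each training topic supplies $N$ short independent ones. This leads to two questions.

\smallskip
\quad\textbf{\textit{(a) How much do short sequences from $K$ topics help on a long dependent prompt from a new topic?}}

\quad\textbf{\textit{(b) What changes when the topic is never revealed?}}
\smallskip

We answer both with exact constants. Our contributions are the following.

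\textbf{1. From Independent Sequences to Dependent Prompts.}\quad Every predictor of $n$ independent sequences can be turned into a predictor of a stationary prompt of any length. We find the optimal factor between their losses (Section~\ref{sec:seq}).

\textbf{2. A Fast Two-Level Bound.}\quad We replace \eqref{eq:source} by $\mathcal O\{D/(KT_p)+D/(KNT)\}$, plus explicit terms for the fit of the model and for long-range memory. No mixing or gradient condition is used, and bounded losses are needed in only one variant (Section~\ref{sec:two}).

\textbf{3. Hidden Topics.}\quad The same construction works when neither the training topics nor the prompt's topic are observed (Section~\ref{sec:hidden}).

\textbf{4. Exact Optimality.}\quad For finite well-specified classes, our bounds in expectation are optimal including the leading constant, with observed and with hidden topics. We also show that \eqref{eq:source} fails for the posterior-averaged loss if its constant is independent of the lengths. This is why we change the predictor (Section~\ref{sec:lower}).

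\section{Related Work}

\textbf{Generalization of Next-Token Prediction.}\quad Bounds for pre-training on dependent tokens include those of \citet{li}, \citet{zhang} and \citet{yuksel}. \citet{xu} prove oracle inequalities in sequence-level KL divergence. They also show that, for learners selecting a member of the class, the sequence-level estimation error must grow linearly with the length. Proposition~\ref{prop:sampled} is a two-topic instance of the same obstruction. \citet{jeon} split the Bayesian error of ICL into a shared part and a per-document part, without mixing assumptions. Theorem~\ref{thm:hidden} has this form when $T_p=T$.

\textbf{Aggregation under Logarithmic Loss.}\quad The progressive mixture has expected excess risk at most $\log M/(K+1)$ on $K$ i.i.d.\ observations \citep{yangbarron,catoni}. This is the case $T_p=T$, $n=1$ of Theorem~\ref{thm:main}. High-probability versions are due to \citet{hoeven} and \citet{compton}. The latter obtain the optimal rate $\log M\log(1/\delta)/K$ for well-specified classes, and $\log(KM)\log(1/\delta)/K$ in general. These results also cover prompts made of independent copies of a training sequence, by grouping sequences. For a dependent prompt, applying them window by window gives only $D/(KT)$. To our knowledge, no earlier result attains $D/(KT_p)+D/(KNT)$ there.

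\textbf{Sources of the Techniques.}\quad Averaging a predictor over window lengths comes from \citet{han}. Measuring the cost of a finite window by mutual information comes from \citet{sharan}. The recursion behind our constant is the one used for greedy submodular maximization \citep{nemhauser}, and the resulting factor $e/(e-1)$ is familiar as the correlation gap \citep{agrawal}. Our lower bound uses linear secret sharing in the spirit of \citet{shamir}. Meta-learning from training tasks that are much smaller than the test task is studied for classification by \citet{aliakbarpour}.

\section{Problem Setup}

\textbf{Notations.} Logarithms are natural, and $x_{s:t}=(x_s,\dots,x_t)$. The vocabulary $\V$ is finite. For a law $P$ on token sequences, $P^t$ is the law of the first $t$ tokens. We identify a law with its next-token conditionals, taken to be uniform after a prefix of probability zero. Divergences may be infinite. All families of laws are measurable in their indices.

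\subsection{Pre-training and ICL Framework}

We use the sampling scheme of \citet{gong}. Each topic $w$ has a law $\PP_w$ on token sequences.

\textbf{Pre-training Phase.}\quad Topics $w_1,\dots,w_K$ are drawn independently from $\PP_\W$. Given the topics, the sequences $E^{k,i}\sim\PP^T_{w_k}$, for $k\le K$ and $i\le N$, are independent. A parameter $\theta\in\Theta$ specifies a law $\PP_{\theta,w}$ on $\V^T$ for each topic. The prior $\nu$ on $\Theta$ does not depend on these data.

\textbf{ICL Phase.}\quad A fresh topic $w\sim\PP_\W$ produces a prompt with law $\PP_w^{T_p}$. A predictor is a family $Q=(Q_w)$ of laws on $\V^{T_p}$. We take $T_p\ge T$ throughout. Shorter prompts are covered by first cutting the training sequences to length $T_p$.

\subsection{Empirical Loss and Population Loss}

The empirical loss, and the two-level expected loss at length $t$, are
\[
L_E(\theta)=\frac1{KNT}\sum_{k,i}\log\frac{\PP^T_{w_k}(E^{k,i})}{\PP_{\theta,w_k}(E^{k,i})},
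\qquad
L_t(Q)=\frac1t\,\E_w\KL(\PP_w^t\|Q_w^t).
\]
By the chain rule, $L_{T_p}$ is the average next-token KL divergence over the prompt, which is the population loss of \citet{gong}. We write $L_T(\theta)$ for the loss of the model $\theta$ at the training length.

\subsection{Positions beyond the Training Length}

If positions after $T$ were unrelated to earlier ones, pre-training could teach nothing about them. The proof of \eqref{eq:source} identifies the loss at prompt positions with the loss at training positions. We make the link explicit.

\begin{assumption}[Stationarity]\label{ass:stat}
If $T_p>T$, every $\PP_w$ is stationary.
\end{assumption}

Periodic and non-ergodic processes are allowed. Fix an integer $0\le h<T$, chosen by the learner, and set
\[
m(P)=\sum_{t=T+1}^{T_p}I_P\big(x_t;\,x_{1:t-h-1}\mid x_{t-h:t-1}\big),
\qquad
\mem=\frac{\E_w\,m(\PP_w)}{T_p},
\]
where $I_P$ is conditional mutual information under $P$. Thus $\mem=0$ if $T_p=T$, or if every topic is Markov of order $h$. Our bounds are expressed through
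\begin{equation}\label{eq:c}
J=\frac{T_p-h}{T-h},\qquad c_n=1-\Big(1-\frac1J\Big)^n=1-\Big(\frac{T_p-T}{T_p-h}\Big)^n .
\end{equation}
The number $c_n$ is the expected fraction of a cycle of length $T_p-h$ covered by $n$ independent uniform arcs of length $T-h$.

\section{The Exact Rate of Two-Level Generalization}

\paragraph{Summary of Challenges.} Three obstacles shape the analysis.

\textbf{(1) The prompt cannot stand in for a training topic.}\quad Its windows have the right marginal law, but their joint law may be far from a product. A predictor of independent sequences has no guarantee when it is conditioned on them.

\textbf{(2) A single parameter value cannot benefit from a long prompt.}\quad A model that is wrong about a rare topic may be wrong at every token. The predictor has to correct itself while reading.

\textbf{(3) No step may lose a constant.}\quad This rules out blocking arguments and detours through total variation.

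\subsection{Generalization of Sequences: From Short and Independent to Long and Dependent}\label{sec:seq}

\textbf{Sliding Window.}\quad Let $q$ be a law on $\V^T$, and let $q_s$ be its conditional for the $s$-th token. Define $\widetilde q$ on $\V^{T_p}$ to agree with $q$ on the first $T$ tokens, and put
\[
\widetilde q(x_t\mid x_{1:t-1})=\frac1{T-h}\sum_{s=h+1}^{T}q_s(x_t\mid x_{t-s+1:t-1}),\qquad t>T .
\]

\textbf{Latent Sequences.}\quad Let $G$ be a law on $n$ sequences $(y_1,\dots,y_n)\in(\V^T)^n$. Let $G_i$ be the law of the first $i$ of them, and let $q^{y}$ be the conditional law of the next one given $y=y_{1:i}$. We treat $y$ as a latent variable and define
\begin{equation}\label{eq:ext}
\Ext G=\sum_{i=0}^{n-1}\lambda_i\sum_{y\in(\V^T)^i}G_i(y)\,\widetilde{q^{y}},
\qquad
\lambda_i=\frac{(1-1/J)^{\,n-1-i}}{J\,c_n},
\end{equation}
with $0^0=1$. The weights $\lambda_i$ sum to one. As this predictor reads the prompt, it shifts weight towards the latent sequences that would have prepared $G$ best for it.

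\begin{theorem}[Transfer to Dependent Prompts]\label{thm:transfer}
For every law $G$ on $(\V^T)^n$ and every stationary $P$,
\[
\KL\big(P^{T_p}\,\|\,\Ext G\big)\le\frac1{c_n}\KL\big((P^T)^{\otimes n}\,\|\,G\big)+m(P).
\]
Stationarity is not needed when $T_p=T$.
\end{theorem}

\begin{remark}
The map $\Ext$ does not depend on $P$, so the inequality holds for all topics at once. When $n=J$, the $n$ sequences and the prompt contain equally many tokens with a full context of length $h$, and the factor is below $e/(e-1)$. Remark~\ref{rem:sharp} shows that $1/c_n$ is optimal for $h\ge1$. The proof is in Appendix~\ref{app:transfer}.
\end{remark}

\subsection{Generalization of Sequences and Topics: The Two-Level Bound}\label{sec:two}

\textbf{The Predictor.}\quad Fix $1\le n\le N$, and put $B_{\theta,w}=\PP_{\theta,w}^{\otimes n}$ and $A_{\theta,w}=\widetilde{\PP}_{\theta,w}$. For a shift $\sigma\in\{0,\dots,N-1\}$, let $Z_k=(E^{k,\sigma+1},\dots,E^{k,\sigma+n})$, with indices modulo $N$. Form the posteriors
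\[
\nu_k(d\theta)\propto\nu(d\theta)\prod_{j\le k}B_{\theta,w_j}(Z_j),\qquad 0\le k\le K,
\]
taking $\nu_k=\nu$ if the normalizer vanishes. Set $G_{k,w}=\int B_{\theta,w}\,d\nu_{k-1}$ and $A_w=\int A_{\theta,w}\,d\nu_K$, and define
\begin{equation}\label{eq:pred}
\widehat Q^\sigma_w=\frac{A_w+c_n\sum_{k=1}^K\Ext G_{k,w}}{1+Kc_n},
\qquad
\widehat Q=\frac1N\sum_\sigma\widehat Q^\sigma .
\end{equation}

\begin{theorem}[Two-Level Generalization Bound]\label{thm:main}
Under Assumption~\ref{ass:stat}, for every distribution $\mu$ on $\Theta$ that does not depend on the data,
\[
\E\,L_{T_p}(\widehat Q)\le\frac{\KL(\mu\|\nu)+(Kn+J)\,T\;\E_\mu L_T(\theta)}{T_p\,(1+Kc_n)}+\mem .
\]
In particular, suppose that $\Theta$ is finite and contains the truth, and that the topics are Markov of order $h$. Then $n=N$ and a uniform prior give
\begin{equation}\label{eq:exact}
\E\,L_{T_p}(\widehat Q)\le\frac{\log|\Theta|}{T_p\,(1+Kc_N)} .
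\end{equation}
\end{theorem}

The bound \eqref{eq:source} concerns a trained posterior and holds with high probability. The next theorem provides both features. One of its parts uses Assumption 4.1 of \citet{gong}.

\begin{assumption}[Bounded Loss]\label{ass:S}
For every parameter, topic and prefix, the true probability of each next token is at most $e^S$ times its model probability.
\end{assumption}

\begin{theorem}[Data-Dependent and High-Probability Bounds]\label{thm:hp}
Suppose Assumption~\ref{ass:stat} holds. Let $h\le T/2$, $n=\min\{N,\lfloor J\rfloor\}$ and $0<\delta<1$. Write
\[
\Delta=\frac1{KT_p}+\frac1{KNT},\qquad D=\KL(\mu\|\nu),\qquad \trn=\max\{0,\E_\mu L_E(\theta)\}.
\]
\begin{enumerate}
\item[(i)] For every data-dependent posterior $\mu$,
\[
\E\,L_{T_p}(\widehat Q)\le4\,\E\big[\trn+(D+1)\Delta\big]+\mem .
\]
\item[(ii)] If Assumption~\ref{ass:S} also holds, then with probability at least $1-\delta$, for all $\mu$,
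\[
L_{T_p}(\widehat Q)\le8\,\trn+8\Big(D+2\log\frac e\delta\Big)\Delta+\frac{8S\log(1/\delta)}K+\mem .
\]
\item[(iii)] There is a predictor $\widehat Q'$, not depending on $\delta$, such that with probability at least $1-\delta$, for all $\mu$,
\[
L_{T_p}(\widehat Q')\le4\,\E_\mu L_T(\theta)+8\big(D+\log(K+1)+2\big)\log\frac e\delta\;\Delta+\mem .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with Earlier Bounds]
Both square roots in \eqref{eq:source} are removed, and no mixing time appears. The term $\trn$ vanishes when the class contains the truth and $\mu$ is supported on empirical minimizers.

For $h\le T/2$, the denominator in \eqref{eq:exact} has order $T_p+K\min\{T_p,NT\}$. Aggregation with one sequence per topic gives a denominator of order $KT$, and learning from the prompt alone gives $T_p$. At $T_p=NT$ we improve on the better of these by a factor of order $\min\{K,N\}$. The proofs are in Appendices~\ref{app:main} and~\ref{app:hp}.
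\end{remark}

\begin{remark}[Topic-Dependent Priors]
If $\nu$ is trained on $K'<K$ of the topics, condition on these and apply the theorems to the other $K-K'$. Any valid estimate of $\KL(\mu\|\nu)$ from the training dynamics can then be inserted. We do not sharpen such estimates here.
\end{remark}

\subsection{Generalization with Hidden Topics}\label{sec:hidden}

Now the learner knows only which training sequences share a topic, and the predictor sees only the prompt. Choose a reference law $\pi$ on topics. In the construction of \eqref{eq:pred}, replace $B_{\theta,w}$ and $A_{\theta,w}$ by $\int B_{\theta,v}\,\pi(dv)$ and $\int A_{\theta,v}\,\pi(dv)$. Call the result $\widehat Q^{\mathrm{hid}}$.

\begin{theorem}[Two-Level Bound with Hidden Topics]\label{thm:hidden}
Suppose Assumption~\ref{ass:stat} holds. Fix $\mu$ and a family $(\rho_w)$ of laws on topics, and put
\[
R=\E_w\KL(\rho_w\|\pi),\qquad L^\rho_T(\theta)=\frac1T\,\E_w\E_{v\sim\rho_w}\KL(\PP^T_w\|\PP_{\theta,v}).
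\]
Then
\[
\E\,L_{T_p}(\widehat Q^{\mathrm{hid}})\le\frac{\KL(\mu\|\nu)+(K+1)R+(Kn+J)\,T\;\E_\mu L^\rho_T(\theta)}{T_p\,(1+Kc_n)}+\mem .
\]
This includes the case $K=0$, in which the data are ignored.
\end{theorem}

In the setting of \eqref{eq:exact} with a finite topic set $\W$, take $\pi$ uniform and $\rho_w$ the point mass at $w$. With $D=\log|\Theta|$ and $R=\log|\W|$, the better of using and ignoring the data has expected loss at most $F(D,R)/T_p$, where
\begin{equation}\label{eq:F}
F(D,R)=\min\Big\{D+R,\ \frac{D+(K+1)R}{1+Kc_N}\Big\}.
\end{equation}

\subsection{Optimality Analysis}\label{sec:lower}

A \emph{finite problem} consists of finite sets $\V$, $\W$ and $\Theta$, with $|\Theta|\ge2$, and a stationary Markov law of order $h$ for each pair $(\theta,w)$. Topics are uniform on $\W$, and the data follow an unknown $\theta^*\in\Theta$. We keep the notation $D=\log|\Theta|$ and $R=\log|\W|$.

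\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Let $K,N\ge1$, $1\le h\le T\le T_p$, $h<T_p$ and $\eta>0$. Define $c_N$ by the last expression in \eqref{eq:c}.
\begin{enumerate}
\item[(i)] There is a finite problem on which every learned predictor $Q$, even with observed topics, satisfies
\[
\max_{\theta^*}\E\,L_{T_p}(Q)\ge(1-\eta)\,\frac{D}{T_p\,(1+Kc_N)} .
\]
\item[(ii)] For every $\gamma\ge0$ there is a finite problem with $|R/D-\gamma|\le\eta$ on which every learned predictor $Q$ with hidden topics satisfies
\[
\max_{\theta^*}\E\,L_{T_p}(Q)\ge(1-\eta)\,\frac{F(D,R)}{T_p}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]\label{rem:sharp}
For $1\le h<T$, neither \eqref{eq:exact} nor \eqref{eq:F} can be multiplied by a constant below one. The same is true of the factor $1/c_n$ in Theorem~\ref{thm:transfer}. If a factor $C$ were valid there for all vocabularies, applying it to $K^{-1}\sum_kG_{k,w}$ with $N=n$ would give loss at most $CD/(KT_p)$, by \eqref{eq:budget} below. Hence $C\ge K/(1+Kc_n)$ for every $K$.

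The case $h=T$ has $c_N=0$. Pre-training can therefore be useless when the memory is as long as the training sequences, so some term like $\mem$ is needed.
\end{remark}

\begin{remark}[A Threshold for Emergence]
The second expression in \eqref{eq:F} is smaller than the first exactly when
\[
c_N>\frac{R}{D+R}.
\]
This condition does not involve $K$. If each topic supplies too few tokens relative to the prompt length, no number of topics improves the worst-case loss. Above the threshold, the loss decreases with $K$ to $R/(c_NT_p)$.
\end{remark}

The last result explains why we bound the loss of a mixture, and not $\E_\mu L_{T_p}(\theta)$.

\begin{proposition}[Sampled Models Do Not Benefit from Long Prompts]\label{prop:sampled}
For each $K$ there is a well-specified class with two topics, i.i.d.\ binary tokens given the topic, $S=\log3$, and per-token gradients bounded by $1$, with the following property. For all $N,T,T_p$ and every rule producing a posterior $\mu$, there is a truth for which $\E_\mu L_{T_p}(\theta)\ge1/(16K)$ with probability at least $1/4$. This occurs on an event where $L_E$ is identically zero.
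\end{proposition}

On that event every parameter minimizes the empirical loss, so one may take $\mu=\nu$. The bound of \citet[Theorem 4.6]{gong} with $\delta=1/8$ then tends to zero as $T,T_p\to\infty$, unless its constant grows with the lengths. Their proof applies a Markov chain concentration inequality to $KT_p$ summands. The $T_p$ summands belonging to one topic are functions of the same $w_k$, so the hidden mixing time cannot be treated as a constant.

\section{Conclusion}

We determined the worst-case value of $K$ topics and $N$ short sequences per topic for predicting a long dependent prompt, with observed and with hidden topics. The key step is a sharp transfer from independent sequences to stationary ones.

The results are statistical, and we do not give an efficient way to evaluate the mixture \eqref{eq:ext}. The exact constants concern expected loss in well-specified problems, and the lower bounds use large vocabularies. We do not claim that the coefficients of the misspecification terms or of the high-probability bounds are optimal.

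\appendix

\section{Useful Lemmas}

We use the chain rule, convexity and data processing for KL divergence, and the Donsker--Varadhan inequality $\E_\mu f\le\KL(\mu\|\nu)+\log\E_\nu e^f$. The first lemma is standard.

\begin{lemma}[Mixtures]\label{lem:mix}
Let $P$ and $(Q_y)$ be laws on a finite set, and let $\alpha,\beta$ be laws of $y$. Then
\[
\KL\Big(P\,\Big\|\int Q_y\,\beta(dy)\Big)\le\KL(\alpha\|\beta)+\int\KL(P\|Q_y)\,\alpha(dy).
\]
\end{lemma}
\begin{proof}
The right side is the divergence between the joint laws $\alpha(dy)P(x)$ and $\beta(dy)Q_y(x)$. The left side is the divergence between their $x$-marginals.
\end{proof}

\begin{lemma}[Sliding Window]\label{lem:slide}
For stationary $P$ and any law $q$ on $\V^T$,
\[
\KL(P^{T_p}\|\widetilde q)\le J\,\KL(P^T\|q)+m(P).
\]
If $T_p=T$, this holds for every $P$.
\end{lemma}
\begin{proof}
The case $T_p=T$ is an identity. Otherwise let $H_s$ be the conditional entropy of $x_s$ given $x_{1:s-1}$ under $P$. By stationarity, $H_s$ is nonincreasing and $m(P)=\sum_{t=T+1}^{T_p}(H_{h+1}-H_t)$.

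Let $\kappa_s=-\E\log q_s(x_s\mid x_{1:s-1})-H_s\ge0$, so that $\sum_{s\le T}\kappa_s=\KL(P^T\|q)$. For $t>T$, Jensen's inequality and stationarity give
\[
-\E\log\widetilde q(x_t\mid x_{1:t-1})\le\frac1{T-h}\sum_{s=h+1}^T(H_s+\kappa_s)\le H_{h+1}+\frac{\KL(P^T\|q)}{T-h}.
\]
Subtract $H_t$, sum over $T<t\le T_p$, and add the contribution $\KL(P^T\|q)$ of the first $T$ tokens. The total coefficient is $1+(T_p-T)/(T-h)=J$.
\end{proof}

\begin{lemma}[Exponential Moments]\label{lem:exp}
Let $b\ge0$, and let $Y\le b$ be an integrable random variable.
\begin{enumerate}
\item[(a)] If $\E e^{-Y}\le1$ and $\lambda=1/(b+2)$, then $\E e^{-\lambda Y}\le e^{-\lambda\E Y/2}$.
\item[(b)] If $\varphi(s)=2\log\frac{1+e^s}2$ and $\kappa=1/(2b+4)$, then $\E e^{-\kappa\varphi(Y)}\le e^{-\kappa\E Y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\psi(s)=e^{-s}-1+s$. For $s\le0$, the power series gives $\psi(\lambda s)\le\lambda^2\psi(s)$. For $0\le s\le b$, we have $\psi(\lambda s)\le\lambda^2s^2/2$ and $\psi(s)\ge s^2/(2+s)\ge\lambda s^2$. Thus $\psi(\lambda s)\le\lambda\psi(s)/2$ for all $s\le b$. Since $\E\psi(Y)\le\E Y$,
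\[
\E e^{-\lambda Y}=1-\lambda\E Y+\E\psi(\lambda Y)\le1-\lambda\E Y/2\le e^{-\lambda\E Y/2}.
\]

(b) First, $\varphi(s)-s=2\log\cosh(s/2)\ge s^2/(4+|s|)$. Indeed, both sides are even and vanish at zero, and for $s\ge0$ the comparison of derivatives reduces to $(4+s)^2\le8(1+e^s)$. For $s\le b$ we have $\kappa(4+|s|+s)\le1$, so
\[
\varphi(s)\ge s+\frac{\kappa s^2}{1-\kappa s}=\frac s{1-\kappa s}\ge-\frac1\kappa\log(1-\kappa s).
\]
Hence $\E e^{-\kappa\varphi(Y)}\le1-\kappa\E Y\le e^{-\kappa\E Y}$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\paragraph{Proof sketch.} With $i$ latent sequences, the predictor pays once for encoding them and $J$ times for its error on the next sequence. The weights $\lambda_i$ make these $n$ bounds telescope.

\begin{proof}
Let $I_i=\KL((P^T)^{\otimes i}\|G_i)$, so $0=I_0\le\dots\le I_n$. We may assume $I_n<\infty$. By the chain rule,
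\[
I_{i+1}-I_i=\E_{y\sim(P^T)^{\otimes i}}\KL(P^T\|q^y).
\]
Let $Q_i=\sum_yG_i(y)\widetilde{q^y}$ and $a=1-1/J$. Apply Lemma~\ref{lem:mix} with $\alpha=(P^T)^{\otimes i}$ and $\beta=G_i$, and then Lemma~\ref{lem:slide} to each $q^y$. This gives
\[
\KL(P^{T_p}\|Q_i)\le I_i+J(I_{i+1}-I_i)+m(P)=J(I_{i+1}-aI_i)+m(P).
\]
By convexity,
\[
\KL(P^{T_p}\|\Ext G)-m(P)\le\frac1{c_n}\sum_{i=0}^{n-1}\big(a^{n-1-i}I_{i+1}-a^{n-i}I_i\big)=\frac{I_n}{c_n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:hidden}}\label{app:main}

\paragraph{Proof sketch.} One chain rule divides $\KL(\mu\|\nu)$ among the $K$ training topics and the prompt. Theorem~\ref{thm:transfer} converts the share of each topic into a bound on a prompt loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By convexity it suffices to treat one shift $\sigma$. Write $\BB_w=(\PP^T_w)^{\otimes n}$, $\bar m=T_p\mem$ and $c=c_n$, and let
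\[
g_k=\E\,\E_w\KL(\BB_w\|G_{k,w}),\qquad f=\E\,\E_w\KL(\PP^{T_p}_w\|A_w).
\]
Condition on $w_1,\dots,w_K,w$. The true joint law of $Z_1,\dots,Z_K$ and the prompt is $\BB_{w_1}\otimes\dots\otimes\BB_{w_K}\otimes\PP_w^{T_p}$. Compare it with
\[
\int B_{\theta,w_1}\otimes\dots\otimes B_{\theta,w_K}\otimes A_{\theta,w}\;\nu(d\theta),
\]
whose successive conditionals are $G_{1,w_1},\dots,G_{K,w_K},A_w$.

Now average the divergence between these two laws over the topics. Since $w_k$ is independent of $\nu_{k-1}$, the chain rule shows that the average equals $f+\sum_kg_k$. Lemma~\ref{lem:mix}, with $\alpha=\mu$ and $\beta=\nu$, bounds it by
\begin{equation}\label{eq:chain}
\KL(\mu\|\nu)+K\,\E_\mu\E_w\KL(\BB_w\|B_{\theta,w})+\E_\mu\E_w\KL(\PP^{T_p}_w\|A_{\theta,w}).
\end{equation}
The middle term equals $KnT\,\E_\mu L_T(\theta)$. By Lemma~\ref{lem:slide}, the last is at most $JT\,\E_\mu L_T(\theta)+\bar m$. Therefore
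\begin{equation}\label{eq:budget}
f+\sum_kg_k\le\KL(\mu\|\nu)+(Kn+J)T\,\E_\mu L_T(\theta)+\bar m .
\end{equation}
On the other hand, convexity and Theorem~\ref{thm:transfer} give
\[
T_p\,\E L_{T_p}(\widehat Q^\sigma)\le\frac{f+c\sum_k(g_k/c+\bar m)}{1+Kc}=\frac{f+\sum_kg_k+Kc\,\bar m}{1+Kc}.
\]
Inserting \eqref{eq:budget} proves the theorem. For \eqref{eq:exact}, let $\mu$ be the point mass at the truth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The argument up to \eqref{eq:chain} is unchanged, with the $\pi$-averaged laws in place of $B_{\theta,w}$ and $A_{\theta,w}$. Lemma~\ref{lem:mix}, with $\alpha=\rho_w$ and $\beta=\pi$, and Lemma~\ref{lem:slide} give
\begin{align*}
\E_w\KL\Big(\BB_w\,\Big\|\int B_{\theta,v}\,\pi(dv)\Big)&\le R+nTL_T^\rho(\theta),\\
\E_w\KL\Big(\PP^{T_p}_w\,\Big\|\int A_{\theta,v}\,\pi(dv)\Big)&\le R+JTL_T^\rho(\theta)+\bar m .
\end{align*}
So \eqref{eq:budget} holds with $L_T^\rho$ in place of $L_T$ and with an extra $(K+1)R$. The final step applies as before, because $\Ext$ does not depend on the topic.
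\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}\label{app:hp}

\paragraph{Proof sketch.} Theorem~\ref{thm:transfer} reduces each claim to an online-to-batch conversion for the i.i.d.\ pairs $(w_k,Z_k)$. These conversions use known methods. In particular, part (iii) uses the midpoint update of \citet{orseau} and \citet{hoeven}, with smoothing as in \citet{compton}. We include the arguments to cover general priors.

\begin{proof}
Keep the notation $\BB_w$, $\bar m$ and $c$. Since $n\le J$, we have $c\ge1-e^{-n/J}\ge n/(2J)$. Also $J\le2T_p/T$ and $J/n\le\max\{2,J/N\}$. Hence
\begin{equation}\label{eq:consts}
\frac{nT}{c\,T_p}\le4,\qquad\frac1{Kc\,T_p}\le4\Delta .
\end{equation}

\textbf{Parts (i) and (ii).} For each shift, define
\[
Y_k=\log\frac{\BB_{w_k}(Z_k)}{G_{k,w_k}(Z_k)},\qquad\bar Y_k=\E_w\KL(\BB_w\|G_{k,w}).
\]
Given the first $k-1$ topics and their data, $Y_k$ has mean $\bar Y_k$ and $e^{-Y_k}$ has mean at most one. Let $\widehat\Gamma$ and $\Gamma$ be the averages over shifts of $\sum_kY_k$ and $\sum_k\bar Y_k$.

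Dropping $A_w$ from \eqref{eq:pred} costs at most $\log(1+1/(Kc))\le1/(Kc)$. Convexity and Theorem~\ref{thm:transfer} therefore give, for every sample,
\begin{equation}\label{eq:path}
T_pL_{T_p}(\widehat Q)\le\frac{1+\Gamma}{Kc}+\bar m .
\end{equation}
For each shift, $\prod_kG_{k,w_k}(Z_k)=\int\prod_kB_{\theta,w_k}(Z_k)\,d\nu$. Apply the Donsker--Varadhan inequality and average over shifts. Each sequence appears in exactly $n$ of the $N$ shifts, so for all $\mu$,
\begin{equation}\label{eq:regret}
\widehat\Gamma\le KnT\,\E_\mu L_E(\theta)+D\le KnT\,\trn+D .
\end{equation}
Since $\E\Gamma=\E\widehat\Gamma$, part (i) follows from \eqref{eq:consts}--\eqref{eq:regret}.

Under Assumption~\ref{ass:S}, $Y_k\le nTS$. Put $\lambda=1/(nTS+2)$. Applying Lemma~\ref{lem:exp}(a) conditionally for $k=K,\dots,1$ gives $\E\exp\{\lambda\sum_k(\bar Y_k/2-Y_k)\}\le1$ for each shift. By Jensen's inequality, $\E\exp\{\lambda(\Gamma/2-\widehat\Gamma)\}\le1$. Markov's inequality now gives, with probability at least $1-\delta$,
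\[
\Gamma\le2\widehat\Gamma+2(nTS+2)\log(1/\delta).
\]
Together with \eqref{eq:consts}--\eqref{eq:regret}, this proves (ii).

\textbf{Part (iii).} Use the shift $\sigma=0$ and write $z_k=(w_k,Z_k)$. For $z=(w,y)$, set
\[
\bar p(z)=\int B_{\theta,w}(y)\,d\nu,\qquad p_\theta(z)=\frac{K\,B_{\theta,w}(y)+\bar p(z)}{K+1}.
\]
Starting from $\nu'_0=\nu$, define
\[
G'_k(z)=\int p_\theta(z)\,d\nu'_{k-1},\qquad\frac{d\nu'_k}{d\nu'_{k-1}}(\theta)=\frac12\Big(1+\frac{p_\theta(z_k)}{G'_k(z_k)}\Big),
\]
with $0/0=1$. Let $\widehat Q'_w=K^{-1}\sum_k\Ext G'_k(w,\cdot)$.

Fix $\mu$ with $D<\infty$ and $\E_\mu L_T(\theta)<\infty$. By Lemma~\ref{lem:mix}, $\bar p>0$ almost surely under the law of $z_k$. Let $s_k(z)=\E_\mu\log(p_\theta(z)/G'_k(z))$. We have $G'_k\ge\bar p/(K+1)$ and $\int p_\theta\,d\nu=\bar p$, so the Donsker--Varadhan inequality gives
\[
s_k\le b:=D+\log(K+1).
\]
The same inequality gives $\E_\mu\log(d\nu'_K/d\nu)\le D$. Since $\varphi$ is convex, it follows that $\sum_k\varphi(s_k(z_k))\le2D$.

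Let $\bar s_k$ be the mean of $s_k(z)$ over a fresh $z$. Lemma~\ref{lem:exp}(b), applied conditionally, and Markov's inequality show that with probability at least $1-\delta$,
\[
\sum_k\bar s_k\le2D+(2b+4)\log(1/\delta).
\]
Since $p_\theta\ge\frac K{K+1}B_{\theta,w}$, we have $\E_w\KL(\BB_w\|G'_k(w,\cdot))\le\bar s_k+nT\,\E_\mu L_T(\theta)+1/K$. By convexity and Theorem~\ref{thm:transfer},
\[
T_pL_{T_p}(\widehat Q')\le\frac1c\Big(nT\,\E_\mu L_T(\theta)+\frac{2(b+2)\log(e/\delta)}K\Big)+\bar m .
\]
With \eqref{eq:consts}, this is (iii) for the fixed $\mu$.

The right side of (iii) is deterministic, and the predictor does not depend on $\mu$. Take a sequence of distributions along which the right side decreases to its infimum. The corresponding events are nested, so their intersection has probability at least $1-\delta$. On it the bound holds for all $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

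\paragraph{Proof sketch.} Each topic owns many cycles, whose cells store linear functions of the parameter. A training sequence reveals a random arc of every cycle, and a prompt reveals the whole of every cycle. We give the parameter just enough coordinates for the values in the prompt to remain unpredictable.

\begin{proof}
Put $\ell=T_p-h$ and $c=c_N$. For part (i), take $\gamma=0$. Since $F$ is positively homogeneous, we can choose $D_0>0$ and $R_0=\gamma D_0$ with $F(D_0,R_0)=\ell$. Both expressions in \eqref{eq:F} are at least $R_0$, so $\ell\ge R_0$. Using the first expression when $c\ell\le R_0$ and the second otherwise, we obtain
\begin{equation}\label{eq:fit}
(\ell-R_0)_++K(c\ell-R_0)_+\le D_0 .
\end{equation}
Let $d>(K+1)^2$ be an integer, and put $r=\lceil dD_0\rceil$ and $r'=\lceil dR_0\rceil$.

\textbf{Step 1: The problem.} Let $\FF$ be a finite field, chosen in Step 2, and let $\Theta=\FF^r$. A topic is a pair $w=(\omega,\phi)$, with a \emph{label} $\omega\in[d]=\{1,\dots,d\}$ and $\phi\in\FF^{r'}$. If $\gamma=0$, the topic is just its label.

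A \emph{cell} is a triple $\xi=(\omega,j,u)\in[d]\times[d]\times\mathbb Z_\ell$. It carries vectors $\alpha_\xi\in\FF^r$ and $\beta_\xi\in\FF^{r'}$. Under $(\theta,w)$ its value is
\[
V_{\theta,w}(j,u)=\alpha_{(\omega,j,u)}\cdot\theta+\beta_{(\omega,j,u)}\cdot\phi .
\]
A token is $x_t=(u_{t,j},v_{t,j})_{j\le d}\in(\mathbb Z_\ell\times\FF)^d$. The \emph{seed} $(u_{1,j},v_{1,j},\dots,v_{h,j})_{j\le d}$ is uniform, and the rest of the sequence is given by
\[
u_{t+1,j}=u_{t,j}+1\quad(t\ge1),\qquad v_{t,j}=v_{t-h,j}+V_{\theta,w}(j,u_{t,j})\quad(t>h).
\]
This process is Markov of order $h$. It is stationary, because shifting time by one step acts on seeds as a bijection.

Observing $t\ge h$ tokens is equivalent to observing the seed and, for each $j$, the values of $t-h$ consecutive cells from a uniform starting point. A prompt therefore reveals all $d\ell$ cells with its label.

\textbf{Step 2: Generic coefficients.} Take distinct labels $\omega_0,\dots,\omega_K$, and for each $k$ a set of $X_k$ cells with label $\omega_k$. Their values are a linear function of $(\theta,\phi_0,\dots,\phi_K)$. Regard the coordinates of all $\alpha_\xi,\beta_\xi$ as indeterminates. The nonzero entries of the matrix of this function are then distinct indeterminates.

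In each group $k$, match $\min\{X_k,r'\}$ rows to distinct columns of $\phi_k$. Match as many of the remaining rows as possible to the $r$ columns of $\theta$. The matching has size
\begin{equation}\label{eq:rank}
\sum_{k=0}^KX_k-\Big(\sum_{k=0}^K(X_k-r')_+-r\Big)_+ .
\end{equation}
The corresponding minor is a nonzero polynomial over every field, since distinct permutations contribute distinct monomials.

There are finitely many choices of labels and cell sets. The product of their minors is a nonzero polynomial whose degree does not depend on the field. Choose $\FF$ with more elements than this degree, and at least $d$. The product then has a non-root, which we use for the $\alpha_\xi,\beta_\xi$. Every matrix above now has rank at least \eqref{eq:rank}.

\textbf{Step 3: Entropy of the prompt.} Draw $\theta^*$ uniformly, and give the learner the labels of all topics, including the prompt's topic $w_0=(\omega_0,\phi_0)$. In part (i) this is the full topic information. In part (ii) it can only help. We may condition on any internal randomness of the learner.

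Under the true law, the entropy of the prompt is that of its seed. This seed is independent of the labels and the training data. Cross-entropy is at least conditional entropy, so
\[
T_p\,\E L_{T_p}(Q)\ge H(\text{values in the prompt}\mid\text{all labels, all seeds, values seen in training}).
\]
Let $X_0=d\ell$. For $k\ge1$, let $X_k$ be the number of distinct cells revealed by the $N$ sequences of topic $k$. It depends only on seeds. It is a sum of $d$ independent variables in $[0,\ell]$, each with mean $c\ell$, so $\E|X_k-dc\ell|\le\ell\sqrt d$.

Condition on the seeds and on labels that are all distinct. The vector $(\theta^*,\phi_0,\dots,\phi_K)$ is still uniform. In units of $\log|\FF|$, all the revealed values together have entropy at least \eqref{eq:rank}, and the training values have entropy at most $\sum_{k\ge1}X_k$. The conditional entropy of the values in the prompt is thus at least
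\[
d\ell-\Big(\sum_{k=0}^K(X_k-r')_+-r\Big)_+\ge d\ell-\sum_{k=1}^K|X_k-dc\ell|,
\]
where we used \eqref{eq:fit}. The labels are independent of the seeds, and are distinct with probability at least $1-(K+1)^2/d$. When they are not distinct, the entropy is still nonnegative. Consequently,
\[
T_p\,\E L_{T_p}(Q)\ge\Big(1-\frac{(K+1)^2}d\Big)\Big(1-\frac K{\sqrt d}\Big)\,d\ell\log|\FF| .
\]

\textbf{Step 4: The limit.} We have $D=r\log|\FF|$ and $R=r'\log|\FF|+\log d$, with $\log d\le\log|\FF|$. So $(D,R)/(d\log|\FF|)\to(D_0,R_0)$ as $d\to\infty$. In particular $R/D\to\gamma$. By homogeneity and continuity, $F(D,R)/(d\ell\log|\FF|)\to1$. When $\gamma=0$, the same limit holds with $F(D,0)=D/(1+Kc)$ in the numerator. The maximum over $\theta^*$ is at least the average, so a large enough $d$ proves both parts.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampled}}

\begin{proof}
Topic $1$ has probability $1/(2K)$, and topic $0$ has the rest. Let $\Theta=\mathbb R$. Under topic $0$, every model generates fair bits. Under topic $1$, model $\theta$ generates i.i.d.\ bits with mean $b_\theta=\frac12+\frac14\sin\theta$. Probability ratios are at most $3$, and the derivative of each token's log-probability is at most $1$ in absolute value. The two candidate truths have $b_\theta=1/4$ and $b_\theta=3/4$.

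With probability at least $1/2$, all training topics equal $0$. On this event $L_E\equiv0$, and the data have the same law under both truths. By Pinsker's inequality, the average of $L_{T_p}(\theta)$ over the two truths is at least
\[
\frac1{2K}\Big[\big(b_\theta-\tfrac14\big)^2+\big(b_\theta-\tfrac34\big)^2\Big]\ge\frac1{16K}
\]
for every $\theta$. So every $\mu$ has $\E_\mu L_{T_p}(\theta)\ge1/(16K)$ under at least one truth. For one of the two truths, this happens with conditional probability at least $1/2$ on the event, and hence with probability at least $1/4$.
\end{proof}

\end{document}
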